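# On the Impossibility of Convergent Black-Box Methods for Smooth Convex Programs without Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Suitable augmented Lagrangian methods converge to a solution of a convex program if Lagrange multipliers exist or if the solution is unique. We show that no black-box method has this property when both assumptions are dropped. For every deterministic or randomized algorithm and every $\varepsilon>0$, there is a problem in three variables on which the iterates converge to a solution with probability less than $\varepsilon$. The problem has a linear cost, one $C^\infty$ convex constraint, and a nonempty compact feasible set. The algorithm may use derivatives of all orders, evaluate proximal maps, and minimize augmented Lagrangians exactly. The result is sharp. For problems with data in a Denjoy–Carleman class and a nonempty feasible set in a given cube, an always convergent method exists if and only if the class is quasianalytic or there are at most two variables. Convergence with a positive, problem-dependent probability can be achieved on every differentiable convex program that has a solution.*

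## Keywords

Augmented Lagrangians, constraint qualification, convergence of iterates, oracle lower bound, quasianalytic class.

## 1. Introduction

We consider the problem

$$\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\mathbb R^n: h_i(x)\le 0,\ i=1,\dots,s\}, \tag{1}$$

where $f$ and $h_i$ are convex and differentiable on $\mathbb R^n$. Linear equalities are written as pairs of inequalities. We assume that the solution set $S$ is nonempty, but we assume no constraint qualification. An algorithm *solves* Eq. (1) if the whole sequence of its iterates converges to a point of $S$.

If Lagrange multipliers exist, then Rockafellar's proximal method of multipliers solves Eq. (1) [17]. Dostál and Beremlijski [8] studied a positive definite quadratic cost with separable and equality constraints. They showed that the iterates of the algorithm SMALSE-M converge without any constraint qualification. They also considered infeasible problems, as Chiche and Gilbert [7] had done for quadratic programs. Recent results for strongly convex costs can be found in [12].

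Less is known when there are no multipliers and the solution is not unique. Under boundedness assumptions, the distance of the iterates to $S$ tends to zero for the augmented Lagrangian method [1] and for methods of hierarchical minimization [6], [18]. Convergence of the iterates themselves has been obtained under further conditions, such as one that ties the penalty parameters to the growth of the constraint function [2]. It is natural to ask whether a better algorithm would make such conditions unnecessary.

Our main goal is to show that *no black-box algorithm does so* if $n\ge3$. Theorem 1 gives, for each deterministic or randomized algorithm, a problem with one smooth constraint and a compact feasible set that is solved with arbitrarily small probability. The algorithm may know the cost, use any local information about the constraint, and solve penalized subproblems exactly. The oracle, defined in Sec. 2, does not solve the degenerate feasibility problem for it. The result applies to the problems of [8] as soon as the Hessian of the cost is allowed a one-dimensional kernel.

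We also locate the obstruction exactly. For data in a Denjoy–Carleman class and a nonempty feasible set in the unit cube, an always convergent algorithm exists if and only if $n\le2$ or the class is quasianalytic (Thm. 3). Thus analytic problems can be solved, while Gevrey problems of any order greater than one cannot if $n\ge 3$.

Earlier counterexamples concern particular methods. Under the Slater condition, the central path converges for analytic data [13] but may oscillate for $C^\infty$ data [9]. Bolte and Pauwels [5] defeated several other methods by interpolating nested convex sets with a smooth convex function. In those examples a proximal method still converges. The lower bounds in [3] and [19] concern reaching a prescribed accuracy in finitely many steps. We exclude the much weaker guarantee of convergence with no rate and no stopping test. To our knowledge, this has not been done before for convex programming with exact oracles.

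The proof uses the resisting oracles of Nemirovsky and Yudin [14]. The stagewise construction and the accumulation of failure probabilities are inspired by the theory of identification in the limit [10], [15]. The positive results, included to prove sharpness, use safeguarded multipliers [4] and Rockafellar's idea of faithful convexity [16].

## 2. Oracles and Algorithms

Let $Q=[0,1]^n$ and $t_+=\max\{t,0\}$. A *query* is a convex function $\Phi:\mathbb R^n\times\mathbb R^s\to\mathbb R$ that is nondecreasing in each of its last $s$ arguments, and such that at most one minimizer of $\Phi(\cdot,0)$ lies in $Q$. The *answer* consists of the least-norm minimizer $u$ of

$$x\mapsto\Phi\big(x,h_1(x),\dots,h_s(x)\big)$$

and the germs of $h_1,\dots,h_s$ at $u$. Only queries for which the minimum is attained may be asked.

For $s=1$, the query $\Phi(x,y)=\|x-a\|^2$ yields the value and all derivatives of the constraint at $a$. The query $\|x-a\|^2+\varrho y$ evaluates its proximal map. If $f$ has no unconstrained minimizer in $Q$, then the augmented Lagrangian and the exact penalty function,

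$$f(x)+\frac1{2\varrho}(\lambda+\varrho y)_+^2\qquad\text{and}\qquad f(x)+\varrho y_+,$$

are also queries, with or without a proximal term. The condition on $\Phi(\cdot,0)$ excludes $\Phi=y$, which would request an exactly feasible point.

A *deterministic algorithm* knows $f$. In step $k$, it chooses a query, receives the answer, and outputs an iterate $x^k\in\mathbb R^n$. The query and the iterate are arbitrary functions of the answers received so far. This covers averaging, restarts, and adaptive parameters. Finite inner loops are covered by repeating the last iterate.

A *randomized algorithm* also depends on a seed $\zeta$ drawn from a probability space. Unless the seed takes only countably many values, we require $x^k$ to be jointly measurable in $\zeta$ and the constraint functions, with the Borel $\sigma$-algebra on $C^\infty(\mathbb R^n)$. An algorithm is *first-order* if it uses only values and gradients of $f$ and $h_i$ at points of its choice.

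**Lemma 1.** *Let $s=1$, $h=h_1$, and let $u$ be the point returned for a query $\Phi$.*

*(i) If a convex differentiable function $h'$ coincides with $h$ near $u$, then the answers to $\Phi$ for $h$ and $h'$ are the same.*

*(ii) If $h\ge0$ and $h(u)=0$, then $u$ minimizes $\Phi(\cdot,0)$.*

**Proof:** (i) The functions $\Phi(x,h(x))$ and $\Phi(x,h'(x))$ are convex and agree near $u$, so $u$ minimizes both. Their sets of minimizers are convex and agree near $u$, so $u$ has the least norm in both.

(ii) We have $\nabla h(u)=0$, and $\Phi$ is locally Lipschitz. Hence $\Phi(x,h(x))=\Phi(x,0)+o(\|x-u\|)$. All directional derivatives of the convex function $\Phi(\cdot,0)$ at $u$ are therefore nonnegative. □

To measure smoothness, fix a nondecreasing sequence $M=(M_k)$ with $M_0=1$ and $M_k^2\le M_{k-1}M_{k+1}$. The *Denjoy–Carleman class* $C\{M\}$ consists of the $C^\infty$ functions $h$ such that, on each compact set,

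$$|\partial^\alpha h|\le C R^{|\alpha|}M_{|\alpha|}\qquad\text{for all multi-indices }\alpha, \tag{2}$$

with some constants $C,R>0$. The class is called *quasianalytic* if

$$\sum_{k\ge1}M_{k-1}/M_k=\infty. \tag{3}$$

By the Denjoy–Carleman theorem ([11], Thm. 1.3.8), a function of one variable in a quasianalytic class that vanishes on an interval vanishes identically. The choice $M_k=k!$ gives the analytic functions. The Gevrey classes, $M_k=(k!)^\sigma$ with $\sigma>1$, are not quasianalytic.

## 3. Hidden Feasible Sets

In this section and the next, $n\ge3$ and the series in Eq. (3) converges. We first construct constraints whose feasible sets can be shrunk without changing any finite number of infeasible answers.

Let $\mathcal E$ consist of the functions that satisfy Eq. (2) on each compact set with *every* $R>0$, the constant $C$ depending on $R$ and on the set. Since $M_jM_k\le M_{j+k}$, the Leibniz rule shows that $\mathcal E$ is closed under products. A compactly supported $g\in\mathcal E$ has finite norm

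$$\|g\|_M=\sup_{x,\alpha}|\partial^\alpha g(x)|/M_{|\alpha|}.$$

**Lemma 2.** *Let $Z\subset\mathbb R^n$ be nonempty, compact, and convex, and let $\delta>0$.*

*(i) There is $\chi\in\mathcal E$ with $0\le\chi\le1$ that equals $1$ on a neighborhood of $Z$ and vanishes at distance at least $\delta$ from $Z$.*

*(ii) There is a convex function $b_Z\in\mathcal E$, $b_Z\ge0$, with zero set $Z$. Its Hessian is bounded on $\mathbb R^n$ and positive definite outside $Z$.*

**Proof:** Choose positive $\beta_k\to\infty$ so that the numbers $a_0=1$ and $a_k=\beta_kM_{k-1}/M_k$, $k\ge1$, are summable. The infinite convolution $\psi$ of the uniform densities on $[0,a_k]$ is a smooth, compactly supported probability density, and

$$|\psi^{(k)}|\le\frac{2^k}{a_0\cdots a_k}=\frac{2^kM_k}{\beta_1\cdots\beta_k}.$$

This is Thm. 1.3.5 of [11], since arranging the $a_k$ in decreasing order only improves the bound. Thus $\psi\in\mathcal E$. After a translation, we may assume that $\min\operatorname{supp}\psi=0$.

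(i) Convolve the indicator of the $\delta/2$-neighborhood of $Z$ with $\prod_i\tau^{-1}\psi(x_i/\tau)$, where $\tau>0$ is small.

(ii) Let $\varphi=0$ on $(-\infty,0]$ and $\varphi'''=\psi$. Then $\varphi\in\mathcal E$ is convex, and $0<\varphi''\le1$ on $(0,\infty)$. Let $\sigma_Z$ be the support function of $Z$ and put

$$b_Z(x)=\int_{\|v\|=1}\varphi\big(v^Tx-\sigma_Z(v)\big)\,dv.$$

This function is convex and nonnegative, and it vanishes on $Z$. Differentiation under the integral shows that $b_Z\in\mathcal E$ and that its Hessian

$$\int_{\|v\|=1}\varphi''\big(v^Tx-\sigma_Z(v)\big)\,vv^T\,dv$$

is bounded. If $x\notin Z$, then $v^Tx>\sigma_Z(v)$ on a nonempty open subset of the sphere. Hence $b_Z(x)>0$ and the Hessian at $x$ is positive definite. □

**Proposition 1.** *To each decreasing sequence $\mathbf Z=(Z_0,Z_1,\dots)$ of nonempty compact convex sets, one can assign a convex function $h_{\mathbf Z}\in C\{M\}$ with Lipschitz gradient so that the following statements hold.*

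*(i) $h_{\mathbf Z}\ge0$, and its zero set is $\bigcap_jZ_j$.*

*(ii) If $Z_i'=Z_i$ for $i\le j$, then $\|h_{\mathbf Z}-h_{\mathbf Z'}\|_M\le2^{1-j}$.*

*(iii) For each $u\notin\bigcap_jZ_j$, there is $j$ such that $h_{\mathbf Z'}=h_{\mathbf Z}$ near $u$ whenever $Z_i'=Z_i$ for $i\le j$.*

**Proof:** We construct convex functions $h^j\ge0$ with zero set $Z_j$ and positive definite Hessian outside $Z_j$. All choices made for $h^j$ depend only on $Z_0,\dots,Z_j$. Put

$$h^0=b_{Z_0},\qquad h^j=h^{j-1}+\theta_j\chi_jb_{Z_j},$$

where $\chi_j$ is given by Lem. 2(i) for $Z_{j-1}$ and $\delta=2^{-j}$, and $\theta_j>0$ is chosen below.

Let $O$ be an open neighborhood of $Z_{j-1}$ on which $\chi_j=1$. On $O$, the Hessian of $h^j$ is positive semidefinite, and it is positive definite outside $Z_j$. On the compact set $\operatorname{supp}\chi_j\setminus O$, the Hessian of $h^{j-1}$ is uniformly positive definite. The same is then true of $h^j$ if $\theta_j$ is small. Elsewhere the function is unchanged. We take $\theta_j$ so small that, in addition,

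$$\|\theta_j\chi_jb_{Z_j}\|_M\le2^{-j}.$$

The zero set of $h^j$ is $Z_{j-1}\cap Z_j=Z_j$, which completes the induction.

The increasing limit $h_{\mathbf Z}=\lim_j h^j$ is convex, belongs to $C\{M\}$, has a bounded Hessian, and satisfies (i) and (ii). For (iii), choose $j$ with $\operatorname{dist}(u,Z_j)>2^{1-j}$. All terms added for $\mathbf Z'$ after step $j$ are supported within distance $2^{-j}$ of $Z_j$. Hence $h_{\mathbf Z'}=h^j=h_{\mathbf Z}$ near $u$. □

We apply Prop. 1 to planar sets placed at a hidden height. A *profile* is a continuous concave function $g:[0,1]\to(0,1]$. We write

$$P(g)=\{(x_1,x_2):0\le x_1\le1,\ 0\le x_2\le g(x_1)\},\qquad J(g)=\operatorname{argmax}g.$$

A *chain* is a nonincreasing sequence $\gamma=(g_0,g_1,\dots)$ of profiles, with $g_0\equiv1$, that converges uniformly to a profile $G_\gamma$. A *finite chain* is an initial part of a chain.

For $\omega\in\{0,1\}^{\mathbb N}$, put

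$$z_j(\omega)=\sum_{i=1}^j2\omega_i3^{-i},\qquad z(\omega)=\lim_jz_j(\omega).$$

The map $z$ is injective. Let $h_{\gamma,\omega}$ be the function assigned by Prop. 1 to the sets

$$Z_j=P(g_j)\times[z_j(\omega),z_j(\omega)+3^{-j}]\times\{0\}^{n-3}.$$

The constraint $h_{\gamma,\omega}\le0$ has the feasible set

$$P(G_\gamma)\times\{z(\omega)\}\times\{0\}^{n-3}\subset Q. \tag{4}$$

Fix a cost $f$ and a randomized algorithm. Let the digits of $\omega$ be independent and uniform, and independent of the seed $\zeta$. Run the algorithm with the constraint $h_{\gamma,\omega}\le 0$, and let $\xi_k(\gamma)$ be the projection of the first coordinate of $x^k$ onto $[0,1]$.

**Proposition 2.** *The $\xi_k(\gamma)$ are random variables on the space of pairs $(\omega,\zeta)$. For every chain $\gamma$, every $k$, and every $\delta>0$, there is $j$ such that*

$$\mathbb P\big[\xi_i(\gamma')=\xi_i(\gamma)\text{ for all }i\le k\big]\ge1-\delta \tag{5}$$

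*for all chains $\gamma'$ that agree with $\gamma$ up to index $j$.*

**Proof:** We start with an observation. Fix $\gamma$, $\omega$, and $\zeta$, and suppose that the first $k$ points returned by the oracle are infeasible. Apply Prop. 1(iii) and Lem. 1(i) to the queries in turn. We obtain $j$ such that the first $k$ answers are unchanged for all $(\gamma',\omega')$ that agree with $(\gamma,\omega)$ up to index $j$. The first $k$ iterates and the next query are then unchanged too.

Now fix $\gamma$ and $\zeta$. Let $W_k$ be the set of $\omega$ for which the $k$-th returned point is the first feasible one. By the observation, each $\omega\in W_k$ has a neighborhood on which the $k$-th query is a fixed function $\Phi$. Let $\omega'\in W_k$ lie in this neighborhood. By Lem. 1(ii) and Eq. (4), the function $\Phi(\cdot,0)$ has a minimizer in $Q$ with third coordinate $z(\omega')$. It has at most one minimizer in $Q$, so $\omega'=\omega$.

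Thus $W_k$ is discrete, and hence countable. It follows that, for all $\omega$ outside a countable set, the oracle never returns a feasible point.

In particular, for a fixed seed, $\xi_k(\gamma)$ is locally constant at all $\omega$ outside a countable set. This proves measurability when there are countably many seeds. In the general case, measurability follows from the continuity of $\omega\mapsto h_{\gamma,\omega}$, given by Prop. 1(ii).

Suppose that for each $j$ some chain $\gamma^j$ agrees with $\gamma$ up to index $j$ and violates Eq. (5). For each $\zeta$ and all but countably many $\omega$, the observation shows that the first $k$ iterates for $\gamma^j$ and $\gamma$ coincide once $j$ is large. By Fubini's theorem and dominated convergence, the probability in Eq. (5) tends to one along $\gamma^j$. This is a contradiction. □

## 4. Oscillation

The solutions of our problems will lie above the interval $J(G_\gamma)$. An arbitrarily small change of a profile with a flat top can move this interval to any part of the top. Repeating such changes forces successful runs to oscillate. Nesting the construction makes the probability of oscillation accumulate.

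For a sequence $\xi$ in $[0,1]$, write $\operatorname{osc}\xi=\limsup_k\xi_k-\liminf_k\xi_k$.

**Lemma 3.** *Let $\xi(\gamma)$, indexed by chains, be random sequences in $[0,1]$ on a common probability space that have the property stated in Prop. 2. Then*

$$\inf_\gamma\ \mathbb P\big[\xi(\gamma)\text{ converges to a point of }J(G_\gamma)\big]=0.$$

**Proof:** Suppose that all these probabilities are at least $p>0$, and fix an integer $N\ge2/p$. We prove the following claim by induction on $r=0,1,\dots$

*For every $\ell\in(0,1]$, there is $c=c(r,\ell)>0$ with the following property. Let a finite chain end with $g$, and let $G<g$ be a profile for which $J(G)$ has length $\ell$. Then the finite chain extends to a chain $\gamma$ with $G_\gamma=G$ and*

$$\mathbb P[\operatorname{osc}\xi(\gamma)\ge c]\ge rp/2. \tag{6}$$

Applied to the finite chain $(g_0)$ and $G\equiv1/2$, the claim gives a contradiction for $r>2/p$.

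For $r=0$, take $c=1$ and extend the finite chain by $G,G,\dots$ Now assume the claim for $r$, and put

$$\ell'=\frac{\ell}{2N},\qquad c'=c(r,\ell'),\qquad c=\tfrac12\min\{c',\ell'\}.$$

Choose closed intervals $J_1,\dots,J_N\subset J(G)$ of length $\ell'$ at mutual distances at least $\ell'$. Extend this list periodically, so that $J_{m+N}=J_m$.

We lengthen the finite chain in stages $m=1,2,\dots$, keeping its last profile strictly above $G$. At stage $m$, choose $0<\tau_m\le1/m$ so small that

$$G_m(t)=G(t)+\tau_m\big(2-\operatorname{dist}(t,J_m)\big)$$

lies strictly below the current last profile. Then $G_m$ is a profile, $G<G_m\le G+2/m$, and $J(G_m)=J_m$.

By the induction hypothesis, the current finite chain extends to a chain $\gamma^m$ with limit $G_m$ such that $\operatorname{osc}\xi(\gamma^m)\ge c'$ with probability at least $rp/2$. By our assumption, $\xi(\gamma^m)$ converges to a point of $J_m$ with probability at least $p$. These two events are disjoint.

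For indices $m\le k_m<l_m$, let $E_m$ be the set of sequences $\xi$ that satisfy

$$\operatorname{dist}(\xi_{k_m},J_m)\le\ell'/4\qquad\text{or}\qquad\operatorname{diam}\{\xi_k:k_m\le k\le l_m\}\ge c. \tag{7}$$

A sequence that converges to a point of $J_m$ satisfies the first condition when $k_m$ is large. For a fixed $k_m$, a sequence with oscillation at least $c'$ satisfies the second when $l_m$ is large. Choosing first $k_m$ and then $l_m$, we obtain

$$\mathbb P[\xi(\gamma^m)\in E_m]\ge rp/2+p-1/m.$$

Truncate $\gamma^m$ at an index beyond the end of the current finite chain. Take this index so large that Eq. (5) holds for $\gamma^m$ with $k=l_m$ and $\delta=1/m$, and that the last profile is at most $G_m+1/m$. The last profile is at least $G_m>G$, so the construction can continue.

The union of these finite chains is a chain $\gamma$ with limit $G$. Membership in $E_m$ depends only on the first $l_m$ terms of a sequence, so

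$$\mathbb P[\xi(\gamma)\in E_m]\ge rp/2+p-2/m\qquad\text{for all }m. \tag{8}$$

Consider any sequence $\xi$ with $\operatorname{osc}\xi<c$. Its sufficiently late terms form a set of diameter less than $c$, so the second condition in Eq. (7) fails for large $m$. The $\ell'/4$-neighborhoods of $J_1,\dots,J_N$ are at mutual distances at least $\ell'/2\ge c$. Hence, for large $q$, the sequence belongs to at most one of $E_{qN+1},\dots,E_{qN+N}$.

The random variables

$$Y_q=\frac1N\sum_{m=qN+1}^{qN+N}\mathbf 1[\xi(\gamma)\in E_m]$$

therefore satisfy $0\le Y_q\le1$ and

$$\limsup_qY_q\le1/N+\mathbf 1[\operatorname{osc}\xi(\gamma)\ge c].$$

Equation (8) and the reverse Fatou lemma give

$$rp/2+p\le\limsup_q\mathbb E\,Y_q\le1/N+\mathbb P[\operatorname{osc}\xi(\gamma)\ge c].$$

Since $1/N\le p/2$, this is Eq. (6) for $r+1$. □

We can now prove the main result.

**Theorem 1.** *Let $n\ge3$, and let $C\{M\}$ be a class that is not quasianalytic. Let $f$ be convex, differentiable, and independent of $x_1$, with $\partial f/\partial x_2<0$ on $Q$; for example, $f(x)=-x_2$. For every randomized algorithm in the sense of Sec. 2 and every $\varepsilon>0$, there is a convex function $h\in C\{M\}$ with the following properties.*

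*(i) The gradient of $h$ is Lipschitz, $\min h=0$, and $\{h\le0\}\subset Q$.*

*(ii) On the problem $\min\{f(x):h(x)\le0\}$, the iterates converge to a solution with probability less than $\varepsilon$.*

*In particular, for any finite collection of deterministic algorithms, there is such a problem that none of them solves.*

**Proof:** All functions $h_{\gamma,\omega}$ satisfy (i). By Eq. (4) and the assumptions on $f$, the corresponding solution set is

$$J(G_\gamma)\times\{\max G_\gamma\}\times\{z(\omega)\}\times\{0\}^{n-3}.$$

Suppose that the algorithm solves each of these problems with probability at least $\varepsilon$. Integrating over $\omega$, we find that for every chain $\gamma$, the sequence $\xi(\gamma)$ converges to a point of $J(G_\gamma)$ with probability at least $\varepsilon$. This contradicts Prop. 2 and Lem. 3.

For a collection of $m$ deterministic algorithms, choose one of them uniformly at random and take $\varepsilon=1/m$. □

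**Remark 1.** *The obstruction is due to the missing constraint qualification. For any $\delta>0$, the relaxed constraint $h\le\delta$ has a Slater point, and the proximal method of multipliers solves the relaxed problem [17].*

## 5. Convergence

We now show that the assumptions on dimension and smoothness in Thm. 1 cannot be removed, and that its conclusion cannot be improved to probability zero. We use the following safeguarded method.

---

**Algorithm 1** Proximal augmented Lagrangians with bounded multipliers.

*Step 0. {Initialization.}* Choose $x^0\in\mathbb R^n$, positive $\varrho_k\to\infty$, positive $\eta_k$ with $\sum_k\eta_k<\infty$, a nonempty compact box $\Lambda\subset\mathbb R^s_+$, and $\lambda^0\in\Lambda$.

**for** $k=0,1,2,\dots$ **do**

*Step 1. {Inner iteration.}* With

$$L_k(x)=f(x)+\frac1{2\varrho_k}\sum_{i=1}^s\big(\lambda_i^k+\varrho_kh_i(x)\big)_+^2,$$

find $x^{k+1}$ such that $\|\nabla L_k(x^{k+1})+x^{k+1}-x^k\|\le\eta_k$.

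*Step 2. {Multiplier update.}* Let $\lambda^{k+1}$ be the projection onto $\Lambda$ of the vector with components $\lambda_i^k+\varrho_kh_i(x^{k+1})$.

**end for**

---

Step 1 approximately minimizes a strongly convex $C^1$ function. The gradient method with backtracking completes it in finitely many steps, so Alg. 1 is a first-order algorithm.

**Theorem 2.** *Consider problems of the form Eq. (1) with $S\neq\emptyset$.*

*(i) Algorithm 1 solves the problem if $S$ is a single point, or if $f,h_1,\dots,h_s$ belong to a quasianalytic class $C\{M\}$.*

*(ii) For $n\le2$, there is a deterministic first-order algorithm that solves every problem with $\Omega\subset Q$.*

*(iii) For every $n$, there is a randomized first-order algorithm that solves every problem with positive probability.*

**Proof:** (i) Let $T_ka$ minimize $L_k(x)+\frac12\|x-a\|^2$ over $\mathbb R^n$, and let $Ta$ minimize $f(x)+\frac12\|x-a\|^2$ over $\Omega$. These maps are firmly nonexpansive, the set of fixed points of $T$ is $S$, and $\|x^{k+1}-T_kx^k\|\le\eta_k$.

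Comparing the values at $T_ka$ and $Ta$ gives

$$f(T_ka)+\frac{\varrho_k}2\sum_ih_i(T_ka)_+^2+\frac12\|T_ka-a\|^2\le f(Ta)+\frac12\|Ta-a\|^2+\frac{\|\lambda^k\|^2}{2\varrho_k}.$$

Hence $T_ka$ is bounded and its only cluster point is $Ta$. By nonexpansiveness, $T_k\to T$ uniformly on compact sets.

Fix $\hat x$ in the relative interior of $S$, and let $V=\operatorname{span}(S-\hat x)$. The cost is constant on $S$, and so is each $h_i$ with $h_i(\hat x)=0$. We claim that the gradients of these functions are everywhere orthogonal to $V$. This is trivial if $V=\{0\}$. Otherwise, quasianalyticity makes each of them constant on every line $\hat x+\mathbb Rv$ with $v\in V$. A finite convex function that is constant on a line is constant on each parallel line, which proves the claim.

Take $r>0$ so small that the remaining constraint functions are negative on the closed ball of radius $r$ about $\hat x$. For large $k$, their terms in $L_k$ vanish on this ball, so $\nabla L_k\perp V$ there. Put

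$$D=\{\hat x+w:\ w\perp V,\ \|w\|\le r\}.$$

We have $D\cap S=\{\hat x\}$ and, for every $a$,

$$\|Ta-\hat x\|^2+\|Ta-a\|^2\le\|a-\hat x\|^2. \tag{9}$$

Thus $\|Ta-\hat x\|<r$ on $D$. By compactness, the same holds for $T_k$ when $k$ is large. Since $a-T_ka=\nabla L_k(T_ka)\perp V$, it follows that $T_kD\subset D$. Therefore, for large $k$,

$$\operatorname{dist}(x^{k+1},D)\le\operatorname{dist}(x^k,D)+\eta_k,$$

and $\operatorname{dist}(x^k,D)$ converges. As $r$ can be arbitrarily small, $\|x^k-\hat x\|$ converges. By density, this holds for every $\hat x\in S$.

Let $\bar x$ be a cluster point of the bounded sequence $x^k$. Then $T\bar x$ is also a cluster point, so $\|T\bar x-\hat x\|=\|\bar x-\hat x\|$. Equation (9) gives $T\bar x=\bar x$, that is, $\bar x\in S$. Taking $\hat x=\bar x$, we obtain $x^k\to\bar x$.

(ii) The case $n=1$ reduces to $n=2$ by adding a variable constrained to be zero. Let $D$ now be a closed disc that contains $Q$ in its interior. Evaluate $f$, $h_i$, and their gradients successively at the points of a dense sequence $q_1,q_2,\dots$ in $D$.

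Let $\Omega_k$ be the polygon cut out of $Q$ by the linearizations of the constraints at $q_1,\dots,q_k$. Let $f_k$ be the maximum of the linearizations of $f$ at these points. Then $\Omega_k$ decreases to $\Omega$, and hence converges to it in the Hausdorff metric. Moreover, $f_k$ increases to $f$ uniformly on $D$.

Three noncollinear feasible points $q_j$ are eventually found if and only if $\Omega$ has interior points. Once they are found, let $U_k$ be the least cost of a feasible $q_j$ with $j\le k$, and output the least-norm point of $\{x\in\Omega_k:f_k(x)\le U_k\}$. These compact convex sets decrease to $S$, so the outputs converge to the least-norm solution.

Until such points are found, proceed as follows. Let $\Gamma_k$ be a line through two points of $\Omega_k$ at maximal distance, or any line through $\Omega_k$ if it is a single point. Put $w_k=\max_{x\in\Omega_k}\operatorname{dist}(x,\Gamma_k)$. With finitely many further evaluations, find $U_k$ such that

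$$0\le U_k-\min_{\Gamma_k\cap D}f\le1/k.$$

The set

$$C_k=\{x\in D:\operatorname{dist}(x,\Gamma_k)\le\sqrt{w_k},\ f_k(x)\le U_k+\sqrt{w_k}\}$$

is nonempty, compact, and convex. Starting from any $y^0$, let $y^k$ be the projection of $y^{k-1}$ onto $C_k$. Output the projection $x^k$ of $y^k$ onto $\Omega_k$.

If $\Omega$ is a point, then $x^k$ converges to it. It remains to consider a segment $\Omega$ of positive length on a line $\Gamma$. The points that define $\Gamma_k$ approach $\Omega$ and stay apart, so $w_k\to0$. Both endpoints of $\Omega$ are within $w_k$ of $\Gamma_k$, and $\Gamma$ crosses the boundary of $D$ transversally. Hence the chords $\Gamma_k\cap D$ and $\Gamma\cap D$ are at Hausdorff distance $O(w_k)$.

Let $S'$ be the set of minimizers of $f$ on $\Gamma\cap D$. Since $f$ is Lipschitz on $D$, we have $S'\subset C_k$ for large $k$, and all cluster points of $y^k$ lie in $S'$. The distance of $y^k$ to each point of $S'$ is eventually nonincreasing, so $y^k$ converges to some $y\in S'$. Thus $x^k$ converges to the projection of $y$ onto $\Omega$. This point is a solution, because $f$ is nondecreasing along the chord in both directions from $y$.

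(iii) Let $d=\dim S$. Some projection $\pi$ onto $d$ of the coordinates maps the affine hull of $S$ bijectively onto $\mathbb R^d$. Then $\pi(S)$ contains a rational point $q$. With the additional equality constraints $\pi(x)=q$, the problem has exactly one solution, and this solution lies in $S$.

There are countably many pairs $(\pi,q)$, including the empty projection. Draw one from a distribution that gives each pair positive probability, add the corresponding constraints, and run Alg. 1. The statement follows from (i). □

Combining the two theorems gives the classification.

**Theorem 3.** *Fix $n$ and $M$. Consider all problems of the form Eq. (1) with $f,h_i\in C\{M\}$ and $\emptyset\ne\Omega\subset Q$. The following statements are equivalent.*

*(i) Either $n\le2$ or $C\{M\}$ is quasianalytic.*

*(ii) Some deterministic first-order algorithm solves all these problems.*

*(iii) For some $p>0$, a randomized algorithm with the oracle of Sec. 2 solves each of them with probability at least $p$.*

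**Proof:** Theorem 2 shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then Thm. 1 with $f(x)=-x_2$ and $\varepsilon=p$ shows that (iii) fails. □

## 6. Examples

We conclude by transferring Thm. 1 to three familiar settings. In each of them, $h$ ranges over the functions on $\mathbb R^3$ that have property (i) of that theorem. We write $x=(x_1,x_2,x_3)$ and take

$$f(x)=\tfrac12\big((x_2-2)^2+x_3^2\big).$$

**Example 1.** *Quadratic cost with equality and inequality constraints.* Consider the problem in $\mathbb R^4$

$$\min\ f(x)+\tfrac12x_4^2\qquad\text{subject to}\qquad x_4=0,\quad h(x)-x_4\le0. \tag{10}$$

It has the form studied in [8], except that the Hessian $\operatorname{diag}(0,1,1,1)$ has a one-dimensional kernel. The set $\Omega_S=\{(x,x_4):h(x)\le x_4\}$, which is not enforced by multipliers, satisfies the Slater condition.

The projection of $(a,a_4)$ onto $\Omega_S$ and the exact minimization of the augmented Lagrangian over $\Omega_S$ reduce to the queries

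$$\|x-a\|^2+(y-a_4)_+^2\qquad\text{and}\qquad f(x)+\min_{x_4\ge y}\Big(\lambda x_4+\frac{1+\varrho}2x_4^2\Big),$$

where the least-norm minimizer in $x$ is taken if there are several. By Thm. 1, no method built from these operations and from local information about $h$ solves all problems of the form Eq. (10). Thus positive definiteness in [8] cannot be weakened to semidefiniteness, whatever rules are used for the multipliers, penalties, and tolerances.

**Example 2.** *Infeasible problems.* Replace the equality in Eq. (10) by $x_4=-1$. The feasible set is now empty. The smallest shift of the equality constraint that restores feasibility gives back Eq. (10). The operations of Exm. 1 still reduce to queries, so no method built from them converges to a solution of the nearest feasible problem for all $h$.

**Example 3.** *Simple bilevel optimization.* Since $\min h=0$, the problem in Thm. 1 is the minimization of $f$ over $\operatorname{argmin}h$. Both levels are smooth and convex with Lipschitz gradients, and the lower level is coercive. Under these assumptions, the conclusion $\operatorname{dist}(x^k,S)\to0$ of results such as [6] and [18] cannot be strengthened to convergence of the iterates by any algorithm of Sec. 2.
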